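# ESTIMATION OF ADDITIVE COMPONENTS WHEN THE DESIGN DENSITY IS NOT BOUNDED AWAY FROM ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficiently smooth components of an additive regression can be estimated at the one-dimensional rate over Besov balls when the joint design density $f$ is bounded above and below. We keep these bounds for the marginal densities only, and impose on $f$ a condition of order $b$ that is implied by $\int f^{-b}<\infty$. For components in $B^s_{p,q}$ with $s>\max\{1/2,1/p\}$ and for subexponential errors, we find the minimax $L_2$ risk up to constants, apart from a logarithm in a boundary case. The rate depends on the inhomogeneity of the other components as well as on their smoothness. The one-dimensional rate holds throughout this range if $\int f^{-2}<\infty$, and no negative moment of smaller order suffices. We also characterize, up to logarithms, the rates that a single estimator can attain simultaneously. In a one-factor Student design, two components can both be estimated at the one-dimensional rate if it is known which of them is inhomogeneous. If this is not known, the minimax rate falls to that of linear smoothing.

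*AMS 2000 subject classifications.* Primary 62G08; secondary 62G20, 62C20.

*Key words and phrases.* Additive regression, adaptation, Besov space, concurvity, minimax lower bound.

## 1. Introduction

In additive regression, the conditional mean of a response has the form

$$E(Y\mid \mathbf X=x)=g(x)=\alpha+g_1(x_1)+\cdots+g_d(x_d),\qquad x\in[0,1]^d. \tag{1.1}$$

Stone (1985) showed that equally smooth components can be estimated at the rate of a univariate regression. Zhang and Wong (2003) allowed each $g_t$ to have its own Besov space $B^{s_t}_{p_t,q_t}$, including the inhomogeneous case $p_t<2$. Their estimator of $g_v$ attains the *oracle rate* $n^{-2s_v/(2s_v+1)}$, and it loses only a logarithmic factor when the smoothness is unknown. They assumed $s_t>\max\{d/2,d/p_t\}$ and a continuous design density $f$ bounded above and below on the whole cube.

Several extensions have followed. Horowitz, Klemelä and Mammen (2006) obtained oracle constants. Chesneau, Fadili and Maillot (2015) removed $d$ from the Besov smoothness condition when $f$ is known, at the cost of a logarithm. Van de Geer and Muro (2015) treated penalized least squares under a chi-square bound on the dependence. Ferrere, Gamboa and Loubes (2026) let $d$ grow under two-sided bounds on $f$. The work closest to ours is Wahl (2014). For Sobolev and Hölder classes, he replaced the bounds on $f$ by bounds on its marginals and a positive angle between the component spaces.

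These papers exclude concurvity [Buja, Hastie and Tibshirani (1989)] through a lower bound on $f$ or an angle condition. Both conditions can fail in simple designs. For example, the percentile ranks of variables that share a heavy-tailed factor are uniformly distributed, but they nearly coincide in the tails. The problem faced by someone who knows the other components is then unchanged. We ask whether the additive problem becomes harder.

We assume marginal densities bounded above and below, subexponential errors and $s_t>\max\{1/2,1/p_t\}$. The joint density satisfies a condition of order $b>0$ that follows from $\int f^{-b}<\infty$. Put

$$s'_t=s_t+\tfrac12-\tfrac1{p_t},\qquad L_t(\theta)=(1-\theta)s_t+\theta b s'_t,$$

$$\rho_v=\min\Big\{s_v,\ \min_{t\ne v}\ \min_{0\le\theta\le1}\max\{L_v(\theta),L_t(\theta)\}\Big\}. \tag{1.2}$$

Our results are the following.

1. The minimax risk for $g_v$ has exact order $n^{-2\rho_v/(2\rho_v+1)}$. The only exception is when some line $L_t$ is identically $\rho_v$, where our bounds differ by $\ln n$. The lower bound holds for one fixed and known design.
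2. The oracle rate holds on the whole smoothness range if $\int f^{-2}<\infty$, and the order 2 cannot be lowered. On the range of Zhang and Wong (2003), the critical order is $2d/(2d-1)$.
3. We give a necessary and sufficient condition for a family of rate exponents to be attained by one estimator. Adaptation can cost a power of $n$ even when every component can be estimated at its oracle rate under known smoothness.

The mechanism is as follows. Where two covariates nearly coincide, a spike in the regression function is easy to detect but hard to assign to a component. A prior bound on either component settles the assignment, which explains the maximum in (1.2). An adaptive estimator has no such bound.

We use several earlier ideas. The index $\min\{s,bs'\}$ occurs in univariate regression when the design density has a zero of order $1/b$ [Antoniadis, Pensky and Sapatinas (2014)]. Here no marginal density vanishes, and the rate is set by the interplay of different Besov balls. Cai and Low (2004) showed, for linear functionals, that a union of two convex classes can be much harder than either class. Our estimator follows Zhang and Wong (2003) in applying a nonlinear step to an undersmoothed linear pilot. That step is a multiscale fit in the manner of Nemirovski (1985). The final selection combines ideas of Lepskii (1991) and Goldenshluger (2009).

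Section 2 introduces the function classes and the designs. Section 3 describes the estimators, and Section 4 states the results. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Besov balls and design densities

Throughout, $d\ge2$ is fixed and $\lambda$ is Lebesgue measure. A *dyadic number* is a power of $1/2$.

Fix $0<\kappa\le1/4$ and an integer $r\ge2$. We use the orthonormal basis $\{\phi_{j_0,k}\}\cup\{\psi_{j,k}:j\ge j_0,\ 0\le k<2^j\}$ of Cohen, Daubechies and Vial (1993), with $r$ continuous derivatives. Each $\psi_{j,k}$ has integral zero and is supported within $C2^{-j}$ of $k2^{-j}$. It satisfies $\|\psi_{j,k}^{(\nu)}\|_\infty\le C2^{j(\nu+1/2)}$ for $\nu\le r$.

**DEFINITION 1.** Let $s'=s+1/2-1/p$. The ball $B^s_{p,q}(H)$ consists of the functions whose scaling coefficients $\alpha_{j_0}$ and wavelet coefficients $\beta_j$ satisfy

$$\|\alpha_{j_0}\|_p+\big\|(2^{js'}\|\beta_j\|_p)_{j\ge j_0}\big\|_q\le H.$$

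Let $\mathcal S$ be the set of triples $(s,p,q)$ with $1\le p,q\le\infty$ and

$$\max\{1/2,1/p\}+\kappa\le s\le r-\kappa .$$

A *configuration* is an element $\pi=((s_t,p_t,q_t))_{t\le d}$ of $\mathcal S^d$. The class $\Theta(\pi)$ consists of the functions (1.1) with $|\alpha|\le H$ and $g_t\in B^{s_t}_{p_t,q_t}(H)$.

Since $\kappa$ and $r$ are arbitrary, any fixed configuration with $s_t>\max\{1/2,1/p_t\}$ is covered.

For an interval $I$, let $\operatorname{osc}_I(\varphi)$ be the oscillation of $\varphi$ on $I$. Let $\operatorname{app}_I(\varphi)$ be its uniform distance on $I$ from the polynomials of degree less than $r$. The next lemma is standard [compare Proposition 2 of Zhang and Wong (2003)]; we need its constant to be uniform over $\mathcal S$.

**LEMMA 2.1.** *If $(s,p,q)\in\mathcal S$ and $\varphi\in B^s_{p,q}(H)$, then $\varphi$ is continuous, $\|\varphi\|_\infty\le C$, and*

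$$\Big(w\sum_I\operatorname{app}_I(\varphi)^p\Big)^{1/p}\le Cw^s,\qquad \sum_I\operatorname{osc}_I(\varphi)^2\le Cw^{2\kappa}.$$

*The sums run over the dyadic intervals of any given length $w$, with the usual maximum when $p=\infty$.*

**DEFINITION 2.** Fix $b>0$, $M\ge1$ and $0<k_*\le1\le k^*$. A density $f$ on $[0,1]^d$ belongs to $\mathcal F_b$ if its univariate marginals lie between $k_*$ and $k^*$, and there are measurable $m_t:[0,1]\to[0,1]$, $t\le d$, such that

$$\lambda\{m_t<\eta\}\le M\eta^b\quad\text{for all }\eta>0, \tag{2.1}$$

$$\inf_c\int(u_t-c)^2m_t\le\int u^2f \tag{2.2}$$

for every bounded measurable additive function $u(x)=u_0+\sum_tu_t(x_t)$.

A positive angle corresponds to constant $m_t$, and so gives (2.1) and (2.2) for every $b$, with a suitable $M$. The following criteria are easier to check.

**LEMMA 2.2.** *Each of the following implies (2.1) and (2.2) for some $M$:*

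(a) $\int f^{-b}<\infty$, *in which case $M=4^{b+1}\int f^{-b}$ suffices;*

(b) $f(x)\ge c\prod_t\min\{x_t,1-x_t\}^{1/b}$ *for some $c>0$.*

Two designs will be used for lower bounds.

*The design $f_b$.* Let $z_k=1/\ln(e+k)$ for $k\ge0$. Let $\chi_k$ be the piecewise linear function with these knots that equals 1 at $z_k$ and 0 at the others. Put $m(x)=\frac12(\frac b{b+1})^{d-1}x^{1/b}$ and $\zeta_k=(1-m)\chi_k$. Define

$$f_b(x)=\frac12\prod_{t=1}^dx_t^{1/b}+\sum_{k\ge0}\Big(\int\zeta_k\Big)^{1-d}\prod_{t=1}^d\zeta_k(x_t). \tag{2.3}$$

This function is positive and continuous on $(0,1]^d$.

*The factor design of order $b$.* Let $F,W_1,\dots,W_d$ be independent Student variables, where $F$ has $2b$ degrees of freedom and each $W_t$ has $2b+2$. Let $G$ be the distribution function of $F+W_1$, and put $X_t=G(F+W_t)$.

**LEMMA 2.3.** *Both designs have uniform marginals and satisfy Lemma 2.2(b). In particular, they have finite negative moments of all orders less than $b$. For $t\ne v$, write $\Lambda(\psi)=E[\psi(X_v)-\psi(X_t)]^2$.*

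(a) *Under $f_b$, if $\psi_{j,k}$ is supported in $[0,\mu]$, then $\Lambda(\psi_{j,k})\le2\mu^{1/b}+C2^{3j}e^{-2/\mu}$.*

(b) *Under the factor design, $\Lambda(\psi_{j,0})\le C2^{-j/b}$.*

From now on, $M$ is large enough for both designs to belong to $\mathcal F_b$.

## 3. Estimation procedure

We observe $(\mathbf X_i,Y_i)$, $i\le n$, with

$$Y_i=g(\mathbf X_i)+\sigma(\mathbf X_i)e_i .$$

The $\mathbf X_i$ are independent with density $f$. The errors $e_i$ have mean 0 and variance 1, and are independent of one another and of the design. The components are identified by $Eg_t(X_{1,t})=0$, and the target is $g_v$. We take $n$ sufficiently large.

Choose $N=2^J\asymp n/\ln^3n$ and $2^{J_0}\asymp n^{b/(2b+2)}$. The dyadic intervals of length $1/N$ are called *cells*. From now on, $I$ denotes a dyadic interval of length at least $1/N$.

Let $\mathcal U$ be the space of additive functions whose components are constant on cells. Let $a_I(u_t)$ be the difference between the averages of $u_t$ over the two halves of $I$. Put

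$$\|u\|_n^2=\frac1n\sum_iu(\mathbf X_i)^2,\qquad V(u)=\sum_t\sum_{2^{-J}<|I|\le2^{-J_0}}a_I(u_t)^2,\qquad Q(u)=\|u\|_n^2+\frac{V(u)}N .$$

Let $\Omega$ be the event that the following three statements hold.

(i) For every $t$, each cell contains between $k_*n/(2N)$ and $2k^*n/N$ of the points $X_{i,t}$.

(ii) The form $Q$ is positive definite on $\mathcal U$.

(iii) There are functions $\hat m_t:[0,1]\to[0,1]$, constant on cells, such that

$$\sum_{|I|=w,\ \hat m_{t,I}<\eta}|I|\le M'\eta^b\quad\text{for all dyadic } w\ge 1/N \text{ and all }\eta>0, \tag{3.1}$$

$$\int(u_t^\circ)^2\hat m_t\le2Q(u)\quad\text{for all }u\in\mathcal U. \tag{3.2}$$

Here $M'=2^{b+1}M$, $\hat m_{t,I}$ is the average of $\hat m_t$ over $I$, and

$$u_t^\circ=u_t-\int u_t\hat m_t\Big/\int\hat m_t .$$

Note that (3.1) implies

$$\hat m_{t,I}\ge(|I|/M')^{1/b}. \tag{3.3}$$

The event $\Omega$ depends only on which cells contain the $X_{i,t}$. There are finitely many such arrangements, and we fix a choice of the $\hat m_t$ for each arrangement in $\Omega$. Outside $\Omega$, all estimators are set to zero.

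*Step 1.* The pilot $\breve g$ minimizes $n^{-1}\sum_i(Y_i-u(\mathbf X_i))^2+V(u)/N$ over $u\in\mathcal U$. We compare other additive functions with it through the local means

$$\ell_{t,I}(u)=\frac{\int_Iu_t^\circ\hat m_t}{\int_I\hat m_t}\quad(1\le t\le d),\qquad 
\ell_{0,I}(u)=\frac{\sum_{i:X_{i,v}\in I}u(\mathbf X_i)}{\#\{i:X_{i,v}\in I\}} .$$

Their noise levels are $\tau_{t,I}=(n|I|\hat m_{t,I})^{-1/2}$, where $\hat m_{0,I}=1$. The mean $\ell_{v,I}$ removes the other components but may be noisy. The mean $\ell_{0,I}$ has the univariate noise level but does not remove them.

*Step 2.* This step depends on three numbers,

$$\frac{\min\{1,b\}}4\le\rho\le r,\qquad0\le\theta_0\le1,\qquad0\le\delta\le\frac{\kappa}{(4r+2)\max\{1,b\}} .$$

Let $h$ be the largest number not exceeding $n^{-1/(2\rho+1)}$ for which $h^b$ is dyadic. Put $\epsilon=h^\rho$, so that $nh\epsilon^2\asymp1$. For dyadic $\mu\in[\epsilon^2,1]$, write $\mu=h^{b\theta}$ and set

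$$\Delta(\theta)=\min\{\theta,|\theta-\theta_0|,|\theta-1|\},\qquad\omega_\mu=h^{b\delta\Delta(\theta)} .$$

Thus $\mu^\delta\le\omega_\mu\le1$. Let $\gamma=2b+4$.

(a) For $t\ge1$ and $\mu\ge h^b$, let $w$ be the smallest dyadic number that is at least $h\mu^{1-1/b}\omega_\mu^{-2}$. Put

$$D_{t,\mu}(u)=(nw\mu^{1/b})^{1/2}\Big(\frac w\mu\sum_I|\ell_{t,I}(u)|^\gamma\Big)^{1/\gamma},$$

where the sum runs over the $I$ of length $w$ with $\hat m_{t,I}\ge(\mu/(2M'))^{1/b}$. For $\mu<h^b$, put $D_{t,\mu}=0$.

(b) For $t=0$, let $w$ be the smallest dyadic number that is at least $h\mu^{1/2}\omega_\mu^{-2}$. Put

$$D_{0,\mu}(u)=(nw)^{1/2}\Big(w\sum_{|I|=w}|\ell_{0,I}(u)|^\gamma\Big)^{1/\gamma}.$$

All these widths lie between $cn^{-1}\epsilon^{-\min\{1,2/b\}}$ and $2h^{\min\{1,b\}/2}$. Hence they exceed $1/N$ and tend to zero uniformly.

(c) Define a seminorm $Z$ and a number $S\ge1$ by

$$Z(u)^2=\sum_\mu\omega_\mu^2\sum_{t=0}^dD_{t,\mu}(u)^2,\qquad S=\sum_\mu\omega_\mu^2 .$$

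Fix a sequence that is dense in $\Theta(\pi)$ for the uniform norm. Let $\tilde g$ be its first element that minimizes $Z(\cdot-\breve g)$ over $\Theta(\pi)$ to within 1. The estimator is

$$\hat g_v=\tilde g_v-\frac1n\sum_i\tilde g_v(X_{i,v}). \tag{3.4}$$

*The adaptive version.* Suppose we are given a set $\Pi\subset\mathcal S^d$ and a desired index $\rho(\pi)\in[\min\{1,b\}/2,r]$ for each $\pi\in\Pi$. Divide $\Pi$ into $O((\ln n)^{2d+1})$ groups, within each of which $s_t$, $1/p_t$ and $\rho(\pi)$ vary by at most $1/\ln n$. For a group $a$, put

$$\Theta_a=\bigcup_{\pi\in a}\Theta(\pi),\qquad\rho^{(a)}=\inf_{\pi\in a}\rho(\pi)-\frac{1+2b}{\ln n} .$$

We split the sample in two and let $n$ denote the size of each half, which affects only constants. The event $\Omega$ is now required for both halves, with common weights $\hat m_t$. The first half gives $\breve g$ and the $\ell_{0,I}$. The second half gives another pilot $\breve g'$. Let $K_0$ and $K_1$ be large constants.

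*Step 2′.* The candidate $\tilde g^a$ is the first element, if any, of a fixed dense sequence in $\Theta_a$ such that

$$|\ell_{t,I}(\tilde g^a-\breve g)|\le2K_0\tau_{t,I}\ln n\quad\text{for all }I\text{ and all }0\le t\le d. \tag{3.5}$$

*Step 3.* For two candidates $a$ and $a'$, take $h$ and $\epsilon$ corresponding to $\rho=\min\{\rho^{(a)},\rho^{(a')}\}$. Let $\Gamma=(\tilde g^a-\tilde g^{a'})^\circ_v\,1\{\hat m_v\ge h\}$. We say that $a$ *passes* against $a'$ if

$$\Big|\int(\tilde g^a-\breve g')^\circ_v\,\Gamma\Big|\le K_1\epsilon(\ln n)^{3/2}\|\Gamma\|_2 . \tag{3.6}$$

Among the candidates that pass against all others, choose the first with the largest $\rho^{(a)}$. Centre it as in (3.4) to obtain $\hat g_{vA}$. If there is no such candidate, put $\hat g_{vA}=0$.

**REMARK 1.** The procedures do not use $f$, $\sigma(\cdot)$ or the functions $m_t$. They do use $b$ and the other constants that define the model. Their purpose is to establish attainable rates, and we make no claim about computing time.

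## 4. Theoretical results

We work under three conditions. The last two are those of Zhang and Wong (2003).

**CONDITION 1.** $f\in\mathcal F_b$.

**CONDITION 2.** $|\sigma(x)|\le\sigma_0$ for all $x$, where $\sigma_0>0$.

**CONDITION 3.** $E|e_i|^l\le\frac12l!H_0^{l-2}$ for all $i$ and all integers $l\ge3$, where $H_0\ge1$.

Let $\mathcal R(\hat g_v,\pi)$ be the supremum of $E\int_0^1(\hat g_v-g_v)^2$ over all models that satisfy these conditions and have $g\in\Theta(\pi)$. Let $\mathcal R^f(\hat g_v,\pi)$ be the supremum when the design density is fixed at $f$, $\sigma\equiv\sigma_0$, and the errors are standard normal. In the lower bounds, the estimator may depend on $f$. Write $\rho_v(\pi)$ for the index (1.2), and put

$$R_n(\rho)=n^{-2\rho/(2\rho+1)} .$$

**THEOREM 1.** *Let $\pi\in\mathcal S^d$, and suppose that no $t$ has $s_t=bs'_t=\rho_v(\pi)$. There are constants $0<c\le C<\infty$ such that, for all large $n$,*

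$$cR_n(\rho_v(\pi))\le\inf_{\hat g_v}\mathcal R^{f_b}(\hat g_v,\pi)\le\inf_{\hat g_v}\mathcal R(\hat g_v,\pi)\le CR_n(\rho_v(\pi)).$$

*In the excluded case, the same holds with the last term multiplied by $\ln n$. The upper bounds are attained by (3.4).*

**REMARK 2.** By (1.2), $\rho_v=s_v$ exactly when either $bs'_v\ge s_v$, or $\min\{s_t,bs'_t\}\ge s_v$ for every $t\ne v$. In general, the critical value of $\theta$ can be 0, 1 or an interior point. For example, let $d=2$, $b=1$ and $g_1\in B^3_{1,\infty}$.

| Space of $g_2$ | Critical $\theta$ | Minimax rate for $g_1$ |
|---|---|---|
| $B^3_{\infty,\infty}$ | $0$ | $n^{-6/7}$ |
| $B^{5/2}_{\infty,\infty}$ | $1/2$ | $n^{-11/13}$ |
| $B^3_{1,\infty}$ | $1$ | $n^{-5/6}$ |

A rougher homogeneous component can therefore do less harm than a smoother inhomogeneous one. All three rows satisfy the smoothness condition of Zhang and Wong (2003).

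We next consider unknown smoothness. A tilde marks the parameters of a second configuration $\tilde\pi$.

**THEOREM 2.** *Let $f$ be $f_b$ or the density of the factor design of order $b$. For any $\pi,\tilde\pi\in\mathcal S^d$ and $t\ne v$, there is $c>0$ such that, for all large $n$,*

$$\inf_{\hat g_v}\max\{\mathcal R^f(\hat g_v,\pi),\mathcal R^f(\hat g_v,\tilde\pi)\}\ge cR_n\big(b\max\{s'_v,\tilde s'_t\}\big).$$

Up to logarithms, these two theorems give the only obstacles to adaptation.

**THEOREM 3.** *Let $\Pi\subset\mathcal S^d$ and $\rho:\Pi\to(0,\infty)$. Suppose that, for all $\pi,\tilde\pi\in\Pi$ and $t\ne v$,*

$$\rho(\pi)\le\rho_v(\pi), \tag{4.1}$$

$$\min\{\rho(\pi),\rho(\tilde\pi)\}\le b\max\{s'_v,\tilde s'_t\}. \tag{4.2}$$

*Then there are an estimator $\hat g_{vA}$ and a constant $C$ such that, for all large $n$,*

$$\mathcal R(\hat g_{vA},\pi)\le CR_n(\rho(\pi))\ln^3n\quad\text{for every }\pi\in\Pi .$$

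*Conversely, if some sequence of estimators satisfies $\mathcal R^{f_b}(\hat g_v,\pi)\le R_n(\rho(\pi))n^{o(1)}$ for each $\pi\in\Pi$, then (4.1) and (4.2) hold.*

**COROLLARY 1.** *Let $D\ge1$ and $b_D=2D/(2D-1)$. Consider the configurations with $s_t>\max\{D/2,D/p_t\}$ for all $t$.*

(a) *Suppose that Conditions 2 and 3 hold, that the marginals of $f$ lie between $k_*$ and $k^*$, and that $\int f^{-b_D}$ is at most a given constant. Then the rate $R_n(s_v)$ is attainable for each such configuration. A single estimator attains $R_n(s_v)\ln^3n$ for all such configurations in $\mathcal S^d$.*

(b) *For every $0<b'<b_D$, there are such a configuration and a density $f$, with uniform marginals and $\int f^{-b'}<\infty$, for which the minimax risk exceeds $R_n(s_v)$ by a power of $n$.*

The value $D=1$ gives our whole range, and $D=d$ gives the range of Zhang and Wong (2003).

**COROLLARY 2.** *Let $d=2$, and take the factor design with 2 and 4 degrees of freedom, with normal errors. Let $1\le p<2$ and $s>1/p$. Suppose that one component lies in $B^s_{p,q}(H)$ and the other in $B^s_{\infty,\infty}(H)$.*

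(a) *If it is known which is which, the minimax risk for each component has exact order $n^{-2s/(2s+1)}$.*

(b) *If this is not known, the minimax risk for each component has exact order $n^{-2s'/(2s'+1)}$, where $s'=s+1/2-1/p<s$.*

**REMARK 3.** The rate in (b) is the best rate of *linear* estimators over a univariate ball of $B^s_{p,q}$ [Donoho and Johnstone (1998)]. In this design, not knowing the labels removes the whole advantage in rate of nonlinear estimation.

**REMARK 4.** We do not claim that the logarithmic factors in Theorem 3 and in the excluded case of Theorem 1 are optimal. The factor in Theorem 3 is larger than the one Zhang and Wong (2003) obtain under their conditions.

## 5. Proofs of theorems

Constants $c$ and $C$ may change from line to line. In the lemmas, they are uniform in the model, the configurations and $(\rho,\theta_0,\delta)$. We write $P_X$ and $E_X$ for probability and expectation given the design.

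**LEMMA 5.1.** *Under Condition 1, $P(\Omega^c)=O(1/n)$.*

**LEMMA 5.2.** *Assume Conditions 1–3, and let $g\in\Theta(\pi)$. The following statements hold on $\Omega$ for all $y>0$.*

(a) $P_X\{|\ell_{t,I}(\breve g-g)|>C(1+y)\tau_{t,I}\}\le2e^{-y}$ *for $0\le t\le d$.*

(b) *If $0<h\le1$, and $\Gamma\in L_2$ is fixed given the design and vanishes where $\hat m_v<h$, then*

$$P_X\Big\{\Big|\int(\breve g-g)^\circ_v\,\Gamma\Big|>C(1+y)(nh)^{-1/2}\|\Gamma\|_2\Big\}\le2e^{-y}.$$

(c) *$E_XZ(\breve g-g)^2\le CS$. Also, if $|\ell_{t,I}(u)|\le y\tau_{t,I}$ for all $t$ and $I$, then $Z(u)^2\le Cy^2S$.*

For a bounded function $\varphi$ on $[0,1]$, let $\varphi^*$ be the step function equal on each cell to the supremum of $|\varphi|$ there. Its decreasing rearrangement is

$$\varphi^\downarrow(y)=\inf\{a\ge0:\lambda\{\varphi^*>a\}\le y\},\qquad y>0 .$$

Put $T_\mu(\varphi)=\int_0^\mu(\varphi^\downarrow)^2$. This bounds the integral of $\varphi^2$ over any set of measure at most $\mu$. Also, $T_{a\mu}\le aT_\mu$ for $a\ge1$. Fix a power of two $K\ge4r^2$.

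**LEMMA 5.3.** *Let $\varphi$ be a constant plus the difference of a function in $B^s_{p,q}(H)$ and a function in $B^{\tilde s}_{\tilde p,\tilde q}(H)$, with both triples in $\mathcal S$. Let $w\in[1/N,1/K]$ be dyadic, and let $0<\mu\le1$. Suppose that the intervals $I$ of length $w$ with $\inf_I|\varphi|>A$ have total length less than $\mu$. Then*

$$\varphi^\downarrow((K+1)\mu)\le C\big(A+w^s\mu^{-1/p}+w^{\tilde s}\mu^{-1/\tilde p}\big).$$

*If $\mu\le w$, the same bound holds for $\|\varphi\|_\infty$.*

Given $\pi$ and $\tilde\pi$, we call coordinate $t$ *controlled* on a subinterval of $[0,1]$ if, throughout that interval,

$$\min\{L_t(\theta),\tilde L_t(\theta)\}\ge\rho+(2r+1)b\delta\Delta(\theta). \tag{5.1}$$

The next lemma is the main step. Part (b) shows that the largest errors in the target can be bounded by the largest errors in the other components, whatever the coupling of the covariates.

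**LEMMA 5.4.** *Let $u=\tilde g-g$, with $g\in\Theta(\pi)$ and $\tilde g\in\Theta(\tilde\pi)$. Put $\mu_0=h^{b\theta_0}$ and $\mathcal E=\epsilon^2(S+Z(u)^2)$. The following statements hold on $\Omega$.*

(a) *If $t$ is controlled on $[\theta_0,1]$, then $T_{\mu_0}(u_t^\circ)\le C\mathcal E$.*

(b) *If every $t\ne v$ is controlled on $[\theta_0,1]$ and $\min\{s_v,\tilde s_v\}\ge\rho$, then $T_{\mu_0}(u_v^\circ)\le C\mathcal E$.*

(c) *If $v$ is controlled on $[0,\theta_0]$, then $\|u_v^\circ\|_2^2\le CT_{\mu_0}(u_v^\circ)+C\mathcal E$.*

We also record the effect of the centring in (3.4). With $u=\tilde g-g$,

$$\hat g_v-g_v=u_v^\circ-\frac1n\sum_iu_v^\circ(X_{i,v})-\frac1n\sum_ig_v(X_{i,v}).$$

Replace $u_v^\circ$ by its cell averages in the middle term. Statement (i) of $\Omega$ and Lemma 2.1 then bound that term by $C\|u_v^\circ\|_2+Cn^{-1/2}$. The last term has second moment $O(1/n)$. All our estimators are uniformly bounded. Hence, for any event $\Omega'\subset\Omega$ of probability $1-O(1/n)$ on which $\tilde g$ is defined,

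$$E\|\hat g_v-g_v\|_2^2\le CE\big[\|u_v^\circ\|_2^2\,1_{\Omega'}\big]+C/n. \tag{5.2}$$

**PROOF OF THEOREM 1.** *Upper bound.* Take $\rho=\rho_v(\pi)$. It lies in the permitted range because $s_v,s'_v>1/2$. Let $\theta_0$ be the largest number in $[0,1]$ such that $L_v\ge\rho$ on $[0,\theta_0]$. If $\theta_0<1$, then $L_v<\rho$ on $(\theta_0,1]$. By (1.2) and continuity,

$$L_v\ge\rho\text{ on }[0,\theta_0],\quad\text{and either }\theta_0=1\text{ or }\min_{t\ne v}L_t\ge\rho\text{ on }[\theta_0,1]. \tag{5.3}$$

Suppose that an affine function $L$ is at least $\rho$ on one of these two intervals and is not identically $\rho$. If the interval has positive length, $L$ exceeds $\rho$ at one of its endpoints, so $L-\rho\ge c\Delta$ on it. If the interval is a point, then $\Delta=0$ there.

Outside the excluded case, we can therefore fix $\delta>0$ so that the inequalities in (5.3) improve to (5.1), with $\tilde\pi=\pi$. Then $S\le C$, since $S$ is bounded by finitely many geometric series. In the excluded case we take $\delta=0$, and $S\le C\ln n$.

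Apply Lemma 5.4(a) with $t=v$ if $\theta_0=1$, and Lemma 5.4(b) otherwise. Part (c) then gives

$$\|u_v^\circ\|_2^2\le C\epsilon^2(S+Z(u)^2).$$

The choice of $\tilde g$ implies $Z(u)\le2Z(\breve g-g)+1$. By Lemmas 5.1 and 5.2(c) and by (5.2), the risk is at most $C\epsilon^2S\le CR_n(\rho)S$.

*Lower bound.* For $\rho>0$ and $\theta\in[0,1]$, put $h=n^{-1/(2\rho+1)}$ and $\nu=\lfloor h^{\theta-1}\rfloor$. Let $2^j$ be the smallest power of two that is at least $h^{-(1-\theta+b\theta)}$. For $\xi\in\{-1,1\}^\nu$, define

$$\varphi_\xi=\beta\sum_{k=0}^{\nu-1}\xi_k\psi_{j,k},\qquad\beta=c_0h^\rho\nu^{-1/2}. \tag{5.4}$$

These functions have integral zero and are supported in $[0,Ch^{b\theta}]$. Moreover, $n\beta^2\le2c_0^2h^{-\theta}$. Their norm in the space of component $t$ is

$$2^{js'_t}\beta\nu^{1/p_t}\le Cc_0h^{\rho-L_t(\theta)}. \tag{5.5}$$

For small $c_0$, they therefore belong to the ball of component $t$ whenever $L_t(\theta)\le\rho$.

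Now take $\rho=\rho_v(\pi)$. If $\rho=s_v$, let $\theta=0$ and use the regression functions $\varphi_\xi(x_v)$. If $\rho<s_v$, choose $t\ne v$ and $\theta$ that attain the minimum in (1.2). Then $\theta>0$, and we use the regression functions $\varphi_\xi(x_v)-\varphi_\xi(x_t)$. In both cases the functions lie in $\Theta(\pi)$, by (5.5).

Consider two sign vectors that differ only at position $k$. In the first case, the Kullback–Leibler divergence between the two samples is $2n\beta^2/\sigma_0^2$. In the second case it is $2n\beta^2\Lambda(\psi_{j,k})/\sigma_0^2$. Lemma 2.3(a) gives $\Lambda(\psi_{j,k})\le Ch^\theta$, because the exponential term decays faster than any power of $n$. For small $c_0$, the divergence is thus at most $1/2$ in both cases. By Pinsker's inequality, the total variation distance is at most $1/2$.

We finish with Assouad's argument [Tsybakov (2009)]. Under the uniform prior on $\xi$, the sign of $\int\hat g_v\psi_{j,k}$ differs from $\xi_k$ with probability at least $1/4$. Each such error contributes at least $\beta^2$ to the loss. The maximum risk is therefore at least $\nu\beta^2/4=c_0^2R_n(\rho)/4$. □

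The construction with $\theta=0$ gives the lower bound $cR_n(s_v)$ for every design with uniform marginals.

**PROOF OF THEOREM 2.** Use (5.4) with $\theta=1$ and $\rho=b\max\{s'_v,\tilde s'_t\}$. Then $\nu=1$ and $\beta=c_0h^\rho$. By (5.5),

$$\beta\psi_{j,0}(x_v)\in\Theta(\pi),\qquad\beta\psi_{j,0}(x_t)\in\Theta(\tilde\pi).$$

The $v$th components of these two regression functions are at $L_2$ distance $\beta$. For either design, Lemma 2.3 gives $\Lambda(\psi_{j,0})\le Ch$. The divergence $n\beta^2\Lambda(\psi_{j,0})/(2\sigma_0^2)$ is thus at most $1/2$ for small $c_0$. Under at least one of the two models, any estimator has error at least $\beta/2$ with probability at least $1/4$. Its risk there is at least $\beta^2/16$. □

**PROOF OF THEOREM 3.** The converse follows from Theorems 1 and 2, since $2\rho/(2\rho+1)$ is strictly increasing in $\rho$.

For the upper bound, note that the right sides of (4.1) and (4.2) exceed $\min\{1,b\}/2$. We may therefore raise every smaller $\rho(\pi)$ to this value and use the adaptive procedure of Section 3. Let $g\in\Theta(\pi)$, and let $a_0$ be the group of $\pi$. Take $\delta=0$ and $\rho=\rho^{(a_0)}$, with the corresponding $h$ and $\epsilon$. Since $\rho(\pi)-\rho\le C/\ln n$, we have $\epsilon^2\le CR_n(\rho(\pi))$.

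Apply Lemma 5.2(a) with $y=3\ln n$. Apply Lemma 5.2(b) to $\breve g'$ with the same $y$, conditionally on the whole design and the first half of the responses. For large $K_0$, we obtain an event $\Omega'\subset\Omega$ of probability $1-O(1/n)$ on which

$$|\ell_{t,I}(\breve g-g)|\le K_0\tau_{t,I}\ln n,\qquad\Big|\int(\breve g'-g)^\circ_v\,\Gamma\Big|\le C\epsilon_\Gamma\|\Gamma\|_2\ln n \tag{5.6}$$

for all $t$, all $I$ and all functions $\Gamma$ of Step 3. Here $\epsilon_\Gamma$ is the value of $\epsilon$ used with $\Gamma$. We work on $\Omega'$.

By (5.6) and the density of the sequence in Step 2′, the candidate $\tilde g^{a_0}$ exists. By (3.5), (5.6) and Lemma 5.2(c), every candidate satisfies

$$S+Z(\tilde g^a-g)^2\le C\ln^3n, \tag{5.7}$$

whatever the value of $\theta_0$.

We first bound the error of $\tilde g^{a_0}$. By (4.1), statement (5.3) holds for some $\theta_0$ with $\rho(\pi)$ in place of $\rho$. Lines within one group differ by at most $(1+2b)/\ln n$. Hence (5.3) holds with $\rho=\rho^{(a_0)}$ and this same $\theta_0$ for every configuration in $a_0$. Lemma 5.4 and (5.7) give

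$$\|(\tilde g^{a_0}-g)^\circ_v\|_2^2\le C\epsilon^2\ln^3n. \tag{5.8}$$

Every comparison that involves $a_0$ has $\epsilon_\Gamma\ge c\epsilon$. By (5.6) and (5.8), $a_0$ passes against all candidates if $K_1$ is large. The selected group $\hat a$ therefore has $\rho^{(\hat a)}\ge\rho$, and $\hat a$ and $a_0$ pass against each other. For this pair, the two inequalities (3.6) give

$$\|\Gamma\|_2^2=\int(\tilde g^{\hat a}-\tilde g^{a_0})^\circ_v\,\Gamma\le2K_1\epsilon(\ln n)^{3/2}\|\Gamma\|_2 .$$

Put $u=\tilde g^{\hat a}-g$. Together with (5.8), the last bound yields

$$\int_{\{\hat m_v\ge h\}}(u_v^\circ)^2\le C\epsilon^2\ln^3n. \tag{5.9}$$

It remains to treat the set $\{\hat m_v<h\}$, which has measure at most $M'h^b$. Let $\tilde\pi\in\hat a$ be such that $\tilde g^{\hat a}\in\Theta(\tilde\pi)$. Both $\rho(\pi)$ and $\rho(\tilde\pi)$ are at least $\rho$, so $\min\{s_v,\tilde s_v\}\ge\rho$. Apply (4.2) to the four ordered pairs formed from $\pi$ and $\tilde\pi$. It follows that either

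$$b\min\{s'_v,\tilde s'_v\}\ge\rho\qquad\text{or}\qquad b\min\{s'_t,\tilde s'_t\}\ge\rho\ \text{ for all }t\ne v .$$

Take $\theta_0=1$, and use Lemma 5.4(a) in the first case and Lemma 5.4(b) in the second. With (5.7), this gives

$$\int_{\{\hat m_v<h\}}(u_v^\circ)^2\le M'T_{h^b}(u_v^\circ)\le C\epsilon^2\ln^3n .$$

The theorem now follows from (5.9) and (5.2). □

**PROOF OF COROLLARY 1.** Since $p\ge1$ and $s>D/p$, we have $s'\ge s-1/(2p)>s/b_D$. With $b=b_D$, every line $L_t$ is thus strictly increasing, and $\rho_v(\pi)=s_v$. The function $\rho(\pi)=s_v$ also satisfies (4.2). Part (a) follows from Lemma 2.2(a) and Theorems 1 and 3.

For (b), choose $b$ with $\max\{1,b'\}<b<b_D$. Then $b/(2b-2)>D$, so we can choose $s$ strictly between these two numbers. Let every component lie in $B^s_{1,\infty}(H)$. Then $\rho_v=b(s-1/2)<s$. Theorem 1 gives the lower bound under $f_b$, and $\int f_b^{-b'}<\infty$ by Lemma 2.3. □

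**PROOF OF COROLLARY 2.** Here $b=1$. The two lines are $s-\theta(1/p-1/2)$ and $s+\theta/2$, and neither is constant. For either labelling, (1.2) gives $\rho_1=\rho_2=s$. Part (a) follows from Theorem 1 and the observation after its proof.

For (b), let $\pi$ assign the inhomogeneous ball to the target, and let $\tilde\pi$ assign it to the other component. Theorem 2 gives the lower bound $cR_n(s')$. Under either labelling, both components lie in $B^s_{p,\infty}(CH)$. For that configuration $\rho_v=s'$, so Theorem 1 gives the matching upper bound. □

## APPENDIX

**Proofs of lemmas.**

**PROOF OF LEMMA 2.1.** Let $\varphi_j$ be the part of $\varphi$ at level $j$, counting the scaling functions as the lowest level. We have $2^{j/2}\|\beta_j\|_p\le C2^{-j(s-1/p)}$. Thus $\|\varphi_j\|_\infty\le C2^{-j\kappa}$, which gives continuity and boundedness.

Let $w=2^{-l}$. By Taylor's formula, $\operatorname{app}_I(\varphi_j)$ is at most $C\min\{1,2^{(j-l)r}\}2^{j/2}$ times the largest $|\beta_{j,k}|$ whose basis function meets $I$. Each basis function meets at most $C\max\{1,2^{l-j}\}$ intervals. Hence the $\ell_p$ norm of $(\operatorname{app}_I(\varphi_j))_I$ is at most

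$$C2^{-j(s-1/p)}\quad(j\ge l),\qquad C2^{-l(s-1/p)}2^{-(l-j)(r-s)}\quad(j<l).$$

Summing over $j$ proves the first inequality.

Comparison of the $\ell_2$ and $\ell_p$ norms shows that $\varphi\in B^{1/2+\kappa}_{2,\infty}(CH)$. The second inequality follows from the same argument with $(s,p,r)$ replaced by $(1/2+\kappa,2,1)$. □

**PROOF OF LEMMA 2.2.** (a) Write a point as $(x,y)$, where $x$ is coordinate $t$. Let $m(x)$ be the largest $\eta\in[0,1]$ with $\lambda\{y:f(x,y)<\eta\}\le1/4$. For $\eta\le1$,

$$\lambda\{m<\eta\}\le4\lambda\{f<\eta\}\le4\eta^b\int f^{-b}.$$

The final bound also holds for $\eta>1$, since $\int f^{-b}\ge1$.

For any $x$ and $x'$, the inequalities $f(x,y)\ge m(x)$ and $f(x',y)\ge m(x')$ hold together on a set of $y$ of measure at least $1/2$. Since $u_t(x)-u_t(x')=u(x,y)-u(x',y)$, on this set we have

$$(u_t(x)-u_t(x'))^2m(x)m(x')\le2(u^2f)(x,y)\,m(x')+2(u^2f)(x',y)\,m(x).$$

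Integrate over $y$, $x$ and $x'$, and divide by $\int m$. The result is $\inf_c\int(u_t-c)^2m\le4\int u^2f$. Take $m_t=m/4$.

(b) Let $\zeta(x)=\min\{x,1-x\}^{1/b}$, and assume $c\le1$. Under the product density proportional to $\prod_t\zeta(x_t)$, the variance of $u$ is at least that of $u_t$. Hence (2.2) holds with $m_t=c(\int\zeta)^{d-1}\zeta$, and this function satisfies (2.1). □

**PROOF OF LEMMA 2.3.** The first term of (2.3) has marginals $m$. The second has marginals $\sum_k\zeta_k=1-m$. Thus $f_b$ has uniform marginals, and it clearly satisfies Lemma 2.2(b).

The first term contributes at most $4\int\psi_{j,k}^2m\le2\mu^{1/b}$ to $\Lambda(\psi_{j,k})$. Since $z_l-z_{l+1}\le1/(e+l)$, the support of $\zeta_l$ has length at most $4/(e+l+1)=4e^{-1/z_{l+1}}$. If this support meets $[0,\mu]$, its length is at most $4e^{-1/\mu}$. The second term therefore contributes at most $16\|\psi'_{j,k}\|_\infty^2e^{-2/\mu}$. This proves (a).

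For the factor design, write $\langle z\rangle=1+|z|$. We have $G'(z)\asymp\langle z\rangle^{-2b-1}$. For the lower bound, restrict the convolution to $|W_1|\le1$. For the upper bound, note that one of the two summands has modulus at least $|z|/2$. It follows that $\min\{G(z),1-G(z)\}\asymp\langle z\rangle^{-2b}$.

Restricting to $|F|\le1$ shows that the joint density of the $F+W_t$ is at least $c\prod_t\langle z_t\rangle^{-2b-3}$. Division by $\prod_tG'(z_t)$ gives the bound in Lemma 2.2(b). The marginals are uniform by construction.

Finally, let $w=2^{-j}$, which we may assume small since $\Lambda(\psi_{j,0})\le4$. The function $\Psi=\psi_{j,0}\circ G$ vanishes on $[-z,\infty)$ for some $z\asymp w^{-1/(2b)}$. It satisfies $\|\Psi\|_\infty^2\le C/w$ and $\|\Psi'\|_\infty^2\le Cw^{-1+1/b}$. Since $EW_1^2<\infty$,

$$E[\Psi(F+W_1)-\Psi(F)]^2\le\|\Psi'\|_\infty^2\,EW_1^2\,P(F\le-z/2)+\|\Psi\|_\infty^2P(W_1\le-z/2).$$

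The two probabilities are at most $Cw$ and $Cw^{1+1/b}$, so the right side is at most $Cw^{1/b}$. The triangle inequality gives (b). □

**PROOF OF LEMMA 5.1.** Statement (i) follows from the binomial Chernoff bound, since $n/N\asymp\ln^3n$.

Suppose that the average of $m_t$ over an interval is less than $\eta$. Then $m_t<2\eta$ on at least half of that interval. By (2.1), the cell averages of $m_t$ therefore satisfy (3.1), and hence (3.3). They also satisfy (2.2) for $u\in\mathcal U$. Put $\bar Q(u)=\int u^2f+V(u)/N$. It now suffices to show that $\bar Q$ is positive definite on $\mathcal U$ and that $Q\ge\bar Q/2$ with probability $1-O(1/n)$.

Let $u\in\mathcal U$, and let $c_t$ attain the infimum in (2.2). On an interval $I$ of length $2^{-J_0}$, the $m_t$-weighted mean of $u_t-c_t$ has square at most

$$\Big(\int_Im_t\Big)^{-1}\int u^2f\le C\sqrt n\int u^2f .$$

Telescoping over the dyadic subintervals of $I$ gives $\operatorname{osc}_I(u_t)^2\le JV(u)$. These two bounds control $\|u_t-c_t\|_\infty$ for every $t$. Since also $\inf u^2\le\int u^2f$, we obtain

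$$\|u\|_\infty^2\le C\Big(\sqrt n\int u^2f+JV(u)\Big)\le CJN\,\bar Q(u).$$

In particular, $\bar Q$ is positive definite.

We use the matrix Chernoff inequality [Tropp (2012), Theorem 1.1]. Consider a sum of independent positive semidefinite matrices of order $\nu$, each of norm at most $B$, whose expectation is the identity. Its least eigenvalue is below $1/2$ with probability at most $\nu e^{-1/(8B)}$.

Apply this to the forms $n^{-1}\{u(\mathbf X_i)^2+V(u)/N\}$ in a $\bar Q$-orthonormal basis. Here $\nu\le dN$ and $B\le CJN/n\le C/\ln^2n$, which gives the required probability. The weights used in this proof are not random, so they serve for both halves of a split sample. □

**PROOF OF LEMMA 5.2.** Let $\bar g\in\mathcal U$ be obtained by averaging each $g_t$ over the cells. By Lemma 2.1 and statement (i) of $\Omega$,

$$\|g-\bar g\|_n^2+\|g_v-\bar g_v\|_2^2+\frac{V(\bar g)}N\le\frac CN\big(N^{-2\kappa}+2^{-2\kappa J_0}\big)\le\frac Cn . \tag{A.1}$$

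Let $\ell$ be the linear functional in (a) or (b). Let $\tau$ be $\tau_{t,I}$ or $(nh)^{-1/2}\|\Gamma\|_2$, respectively. The Cauchy–Schwarz inequality, with (3.2) or statement (i), gives $\ell(u)^2\le Cn\tau^2Q(u)$ on $\mathcal U$. We also have $|\ell(g-\bar g)|\le C\tau$. Indeed, this quantity is zero for $\ell_{t,I}$ with $t\ge1$, and in the other cases the bound follows from (A.1).

Write $Q(\cdot,\cdot)$ and $V(\cdot,\cdot)$ for the associated bilinear forms. There is $z\in\mathcal U$ such that $\ell=Q(z,\cdot)$ on $\mathcal U$ and $Q(z)\le Cn\tau^2$. The normal equations for $\breve g$ give

$$\ell(\breve g-\bar g)=\frac1n\sum_iz(\mathbf X_i)\sigma(\mathbf X_i)e_i+\frac1n\sum_iz(\mathbf X_i)(g-\bar g)(\mathbf X_i)-\frac{V(z,\bar g)}N .$$

By (A.1), the last two terms are at most $C\tau$ in absolute value. The first term has the form $\sum_ia_ie_i$ with $\|a\|_2\le C\tau$. Under Condition 3, Bernstein's inequality [Boucheron, Lugosi and Massart (2013), Theorem 2.10] gives

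$$P_X\Big\{\Big|\sum_ia_ie_i\Big|>\|a\|_2\big(\sqrt{2y}+H_0y\big)\Big\}\le2e^{-y}.$$

This proves (a) and (b).

For (c), it is enough to show that each $D_{t,\mu}^\gamma$ is bounded when $|\ell_{t,I}|$ is replaced by $\tau_{t,I}$. This suffices because (a) gives $E_X|\ell_{t,I}(\breve g-g)|^\gamma\le C\tau_{t,I}^\gamma$, and $\gamma\ge2$. For $t=0$, the resulting value is 1. For $t\ge1$, put $\eta=(\mu/(2M'))^{1/b}$ and group the intervals according to $2^i\eta\le\hat m_{t,I}<2^{i+1}\eta$. By (3.1), the value is

$$\frac w\mu\sum_I\Big(\frac{\mu^{1/b}}{\hat m_{t,I}}\Big)^{\gamma/2}\le C\sum_{i\ge0}2^{i(b-\gamma/2)}\le C. \qquad\square$$

**PROOF OF LEMMA 5.3.** Consider a dyadic interval $I$ of length $Kw$. Let $P$ be a best approximation to $\varphi$ on $I$ by a polynomial of degree less than $r$. Markov's inequality for polynomials gives $\sup_I|P'|\le2r^2\sup_I|P|/|I|$. Hence $|P|\ge\frac12\sup_I|P|$ throughout one of the $K$ dyadic subintervals of length $w$. If $\inf|\varphi|\le A$ on each of these subintervals, it follows that

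$$\sup_I|\varphi|\le2A+3\operatorname{app}_I(\varphi).$$

The intervals $I$ for which this hypothesis fails have total length less than $K\mu$. There are none if $\mu\le w$.

By Lemma 2.1, for large $C$, the intervals with

$$\operatorname{app}_I(\varphi)>C\big(w^s\mu^{-1/p}+w^{\tilde s}\mu^{-1/\tilde p}\big)$$

have total length at most $\mu/2$. Again there are none if $\mu\le w$. The remaining intervals are unions of cells, and on them $|\varphi|$ obeys the stated bound. □

**PROOF OF LEMMA 5.4.** We begin with a summation inequality. For $a,a'\in(0,1]$,

$$T_{a'}(\varphi)\le CT_a(\varphi)+C\sum_{a\le\mu\le a'}\mu\,\varphi^\downarrow((K+1)\mu)^2, \tag{A.2}$$

where $\mu$ runs over dyadic numbers. Indeed, the intervals $[(K+1)\mu,2(K+1)\mu]$ cover $[2(K+1)a,a']$, and $\varphi^\downarrow$ is nonincreasing. All functions below are bounded by a constant, so each has $T_{\epsilon^2}\le C\epsilon^2\le C\mathcal E$.

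*Parts (a) and (c).* Let $\mu=h^{b\theta}\ge\max\{h^b,\epsilon^2\}$ be dyadic, and suppose that (5.1) holds at $\theta$. Let $w$ be the width used in $D_{t,\mu}$, and put

$$A=2D_{t,\mu}(u)(nw\mu^{1/b})^{-1/2}\le C\epsilon\mu^{-1/2}\omega_\mu D_{t,\mu}(u).$$

By (3.1), the intervals omitted from $D_{t,\mu}$ have total length at most $\mu/2$. Among the others, those with $|\ell_{t,I}(u)|>A$ have total length at most $2^{-\gamma}\mu$. On every remaining interval, continuity gives $\inf_I|u_t^\circ|\le A$.

Next, the definition of $w$ and (5.1) give

$$w^{s_t}\mu^{-1/p_t}\le C\mu^{-1/2}h^{L_t(\theta)}\omega_\mu^{-2r}\le C\epsilon\mu^{-1/2}\omega_\mu .$$

The same holds for $(\tilde s_t,\tilde p_t)$. Lemma 5.3 therefore yields

$$\mu\,(u_t^\circ)^\downarrow((K+1)\mu)^2\le C\epsilon^2\omega_\mu^2\big(1+D_{t,\mu}(u)^2\big). \tag{A.3}$$

If $\mu=h^b$, then $w\ge\mu$, so the right side of (A.3) also bounds $\mu\|u_t^\circ\|_\infty^2$.

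For (a), take $a=\max\{h^b,\epsilon^2\}$ and $a'=\mu_0$ in (A.2). For either value of $a$ we have shown that $T_a(u_t^\circ)\le C\mathcal E$, and (A.3) bounds the sum by $C\mathcal E$. For (c), take $a=\max\{\mu_0,\epsilon^2\}$ and $a'=1$, and use (A.3) with $t=v$.

*Part (b).* Write

$$u(x)=\varphi(x_v)+\sum_{t\ne v}u_t^\circ(x_t),\qquad\varphi=u_v^\circ+c_1,$$

where $c_1$ is a constant. Define

$$U_i=\sum_{t\ne v}|u_t^\circ(X_{i,t})|,\qquad B(\mu)=\sum_{t\ne v}\frac1\mu\int_0^\mu(u_t^\circ)^\downarrow .$$

The function $B$ is nonincreasing. Hardy's inequality and part (a) give

$$\sum_{\mu\le\mu_0}\mu B(\mu)^2\le2\int_0^{\mu_0}B^2\le C\sum_{t\ne v}T_{\mu_0}(u_t^\circ)\le C\mathcal E. \tag{A.4}$$

Fix a dyadic $\mu\in[\epsilon^2,1]$, and let $w$ be the width used in $D_{0,\mu}$. Split each $|u_t^\circ|$ into its truncation at $(u_t^\circ)^\downarrow(\mu)$ and the excess. By statement (i) of $\Omega$, the excess has sample mean at most $2k^*\int_0^\mu(u_t^\circ)^\downarrow$. Hence, for every set $\mathcal J$ of observations,

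$$\frac1n\sum_{i\in\mathcal J}U_i\le\Big(\frac{\#\mathcal J}n+2k^*\mu\Big)B(\mu). \tag{A.5}$$

Consider the intervals $I$ of length $w$ for which the mean of $U_i$ over $\{i:X_{i,v}\in I\}$ exceeds $(1+8k^*/k_*)B(\mu)$. Let $\mathcal J$ consist of the observations whose $v$th coordinate lies in one of them. Then (A.5) gives $\#\mathcal J/n\le k_*\mu/4$. By statement (i), these intervals have total length at most $\mu/2$.

The intervals with $|\ell_{0,I}(u)|>2D_{0,\mu}(u)(nw)^{-1/2}\mu^{-1/\gamma}$ have total length at most $2^{-\gamma}\mu$. On all other intervals, the definition of $\ell_{0,I}$ and the inequality $\gamma\ge4$ give

$$\inf_I|\varphi|\le C\epsilon\mu^{-1/2}\omega_\mu D_{0,\mu}(u)+CB(\mu).$$

For the approximation terms, use $s_v\ge\rho$, $(s_v+1)/2-1/p_v\ge\kappa/2$ and $\mu^{\kappa/2}\le\omega_\mu^{2r+1}$. These give

$$w^{s_v}\mu^{-1/p_v}\le C\epsilon\mu^{-1/2}\mu^{\kappa/2}\omega_\mu^{-2r}\le C\epsilon\mu^{-1/2}\omega_\mu ,$$

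and the same bound for $(\tilde s_v,\tilde p_v)$. By Lemma 5.3,

$$\mu\,\varphi^\downarrow((K+1)\mu)^2\le C\epsilon^2\omega_\mu^2\big(1+D_{0,\mu}(u)^2\big)+C\mu B(\mu)^2 .$$

Now apply (A.2) with $a=\epsilon^2$ and $a'=\mu_0$, and use (A.4). We obtain $T_{\mu_0}(\varphi)\le C\mathcal E$.

Finally, $c_1$ is the $\hat m_v$-weighted mean of $\varphi$, and $\int\hat m_v\ge(M')^{-1/b}$ by (3.3). Hence

$$c_1^2\le CT_1(\varphi)\le CT_{\mu_0}(\varphi)/\mu_0 .$$

It follows that $T_{\mu_0}(u_v^\circ)\le2T_{\mu_0}(\varphi)+2\mu_0c_1^2\le C\mathcal E$. □
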